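# Viscosity approximation of hierarchical fixed points in Banach spaces and the modulus of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity net $x_{t,s}$ that Moudafi and Maingé attached to a hierarchical fixed-point problem for two nonexpansive mappings $P$ and $Q$. Their convergence theorem is extended from Hilbert spaces to a class of smooth Banach spaces containing all uniformly smooth ones. If the problem is solvable, the net converges in norm to the viscosity solution in a problem-dependent region $\theta(t)\le s=o(t)$. A one-point form of their set-convergence hypothesis is necessary and sufficient for convergence in the whole region $s=o(t)$. For a normalized class of problems in which $P$ satisfies an error bound, we determine, up to absolute constants, the worst-case distance from the net to a limiting curve leading to the viscosity solution. This distance is governed by the modulus of smoothness. In an $L^p$ space of dimension at least two, $1<p<\infty$, the vanishing parameters that give convergence for all solvable problems with a Hölder error bound of exponent $\gamma$ are exactly those with $t^{1+\gamma(q-1)}\ll s\ll t$, where $q=\min\{p,2\}$.

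## 1. Introduction

A vanishing perturbation can single out one solution of a fixed-point problem that has many. When two perturbations are used together, the selected point depends on their relative size. The purpose of this paper is to find which relative sizes respect a prescribed order of priority, and how the answer depends on the norm.

Let $X$ be a real smooth Banach space, so that its normalized duality mapping $J$ is single-valued. Let $C\subset X$ be closed and convex, and let $P,Q:C\to C$ be nonexpansive, with $\operatorname{Fix}P\neq\varnothing$. The hierarchical fixed-point problem is to

$$\text{find } z\in\operatorname{Fix}P\quad\text{such that}\quad \langle z-Qz,J(x-z)\rangle\ge0\quad\forall x\in\operatorname{Fix}P. \tag{1.1}$$

Its solution set is denoted by $S$. Given an $\alpha$-contraction $f:C\to C$ and $t,s\in(0,1)$, define $x_{t,s}$ by

$$x_{t,s}=sf(x_{t,s})+(1-s)P_t(x_{t,s}),\qquad P_t=tQ+(1-t)P. \tag{1.2}$$

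The point to be approximated is the *viscosity solution*, that is, the point $x_\infty\in S$ satisfying

$$\langle x_\infty-fx_\infty,J(x-x_\infty)\rangle\ge0\quad\forall x\in S. \tag{1.3}$$

Moudafi and Maingé [12] introduced (1.2) in Hilbert spaces, building on the viscosity method of [11, 18]. They assume that the sets $\operatorname{Fix}P_t$ are nonempty and bounded, and that

$$\operatorname{dist}(z,\operatorname{Fix}P_t)\to0\quad\text{as }t\to0,\quad\text{for every }z\in S. \tag{1.4}$$

Their main result [12, Theorem 2.9] states that $x_{t,s}$ has a strong limit $x_t$ as $s\to0$, that $x_t$ tends weakly to $x_\infty$ as $t\to0$, and that a diagonal subnet converges in finite dimension.

Xu [19] showed that the second limit is strong. Cianciaruso, Colao, Muglia and Xu [5] showed that the unrestricted joint limit need not exist. They also studied limits along curves, including curves with $s=o(t)$ under hypotheses of the above kind; see also [21]. Yao, Chen and Xu [20] avoided (1.4) by taking the limits in a different order. For the explicit iteration, Maingé and Moudafi [10] used a Hölder error bound for $P$ together with a sufficient condition of the form $t^{1+\gamma}=o(s)$. Related regularity conditions appear in recent work on hierarchical variational inequalities [2, 6].

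All these results concern Hilbert spaces. Their arguments use weak cluster points and do not carry over to $L^p[0,1]$, $p\ne2$, where $J$ is not weakly sequentially continuous. In uniformly smooth spaces, the papers [1, 4] combine viscosity with hybrid steepest descent for countable families of mappings. We know of no treatment of (1.2) in such spaces when $Q$ is merely nonexpansive.

We work under the following assumption.

**(G)** For every $u\in X$, the function $(x,y)\mapsto\langle u,J(x-y)\rangle$ is uniformly continuous on bounded subsets of $C\times C$. Every nonempty bounded closed convex subset of $C$ is weakly compact and has the fixed-point property for nonexpansive mappings.

By standard facts (see [8, 14, 17]), (G) holds in each of these cases:

- $X$ is uniformly smooth;
- $X$ is reflexive, has normal structure and has a uniformly Gâteaux differentiable norm;
- $X$ is smooth and $C$ is boundedly compact.

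The recently announced fixed-point theorem for reflexive spaces [13] makes normal structure unnecessary in the second case. We do not use it.

There are two main results. Theorem 2.6 proves strong convergence under (G) and $S\ne\varnothing$, and replaces the hypotheses of [12] by necessary and sufficient conditions. Theorem 2.12 concerns mappings $P$ with an error bound, for which (1.4) may fail. It gives matching upper and lower estimates in every smooth space of dimension at least two. Corollary 2.13 then identifies all the correct parameter choices for Hölder error bounds in $L^p$ and in Hilbert spaces. The threshold $t^{1+\gamma}$ turns out to be optimal in Hilbert spaces and insufficient in $L^p$ for $p<2$.

We recall that the modulus of smoothness of $X$ is

$$\rho(r)=\sup\Big\{\tfrac12\big(\|x+y\|+\|x-y\|\big)-1:\ \|x\|=1,\ \|y\|=r\Big\},$$

and that $X$ is uniformly smooth when $\rho(r)/r\to0$ as $r\to0$. If $\dim X\ge2$, then $\rho$ is a convex increasing bijection of $[0,\infty)$, $\rho(r)\le r$, and $\limsup_{r\to0}\rho(2r)/\rho(r)\le4$; see [9, Section 1.e].

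## 2. Convergence of the approximating net

### 2.1. The hierarchical problem in a smooth space

Assumption (G) is in force in this subsection. For a nonexpansive $T:C\to C$, $u\in C$ and $\lambda\in(0,1)$, let $W^T_\lambda u$ be the fixed point of $x\mapsto\lambda u+(1-\lambda)Tx$. The mapping $W_\lambda^T$ is nonexpansive.

The first lemma is the theorem of Browder [3] and Reich [14]. We include the usual argument (cf. [17]), since (G) is a condition relative to $C$.

**Lemma 2.1.** *If $(W^T_\lambda u)_\lambda$ is bounded for some $u$, then $\operatorname{Fix}T\ne\varnothing$. If $\operatorname{Fix}T\neq\varnothing$, then $W_\lambda^T$ converges as $\lambda\to0$, uniformly on compact sets, to a nonexpansive mapping $R_T$. The point $R_Tu$ is the only $z\in\operatorname{Fix}T$ such that*

$$\langle u-z,J(x-z)\rangle\le0\quad\forall x\in\operatorname{Fix}T. \tag{2.1}$$

*Proof.* Write $z_\lambda=W^T_\lambda u$. For $x\in\operatorname{Fix}T$, applying $J(z_\lambda-x)$ to the identity $z_\lambda-x=\lambda(u-x)+(1-\lambda)(Tz_\lambda-Tx)$ gives

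$$\|z_\lambda-x\|^2\le\langle u-x,J(z_\lambda-x)\rangle. \tag{2.2}$$

So $(z_\lambda)$ is bounded whenever $\operatorname{Fix}T\neq\varnothing$.

Suppose that $(z_\lambda)$ is bounded. Take $\lambda_n\to0$, put $z_n=z_{\lambda_n}$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The function $\tau(x)=\lim_{\mathcal U}\|z_n-x\|^2$ is convex, continuous and coercive. Since $z_n-Tz_n\to0$, we have $\tau(Tx)\le\tau(x)$. By (G), the set of minimizers of $\tau$ on $C$ is nonempty and contains a fixed point $z$ of $T$.

For $r\in(0,1)$ and $z^r=z+r(u-z)$, we have

$$\|z_n-z\|^2\ge\|z_n-z^r\|^2+2r\langle u-z,J(z_n-z^r)\rangle .$$

Hence $\lim_{\mathcal U}\langle u-z,J(z_n-z^r)\rangle\le0$. Letting $r\to0$ and using (G), we get $\lim_{\mathcal U}\langle u-z,J(z_n-z)\rangle\le0$. By (2.2), a subsequence of $(z_n)$ converges to $z$, and passing to the limit in (2.2) yields (2.1).

Adding the inequalities (2.1) for two solutions shows that they coincide. Thus $z_\lambda\to z$. The remaining assertions hold because every $W_\lambda^T$ is nonexpansive. □

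The next lemma adapts an estimate of Shioji and Takahashi [15]. We need it for sequences that are not known to be approximate fixed points of $T$.

**Lemma 2.2.** *Let $(x_n)$ be a bounded sequence in $C$ such that*

$$\limsup_n\big(\|x_n-Tx\|-\|x_n-x\|\big)\le0\quad\forall x\in C, \tag{2.3}$$

*as happens, in particular, when $x_n-Tx_n\to0$. Then $\operatorname{Fix}T\ne\varnothing$, and*

$$\limsup_n\langle u-R_Tu,J(x_n-R_Tu)\rangle\le0\quad\forall u\in C.$$

*Proof.* Fix $\lambda$ and put $z_\lambda=W^T_\lambda u$. By (2.3),

$$\|z_\lambda-x_n\|\le\lambda\|u-x_n\|+(1-\lambda)\|z_\lambda-x_n\|+o(1).$$

Thus $\limsup_n\|z_\lambda-x_n\|\le\limsup_n\|u-x_n\|$. It follows that $(z_\lambda)$ is bounded, and Lemma 2.1 applies.

With $j_n=J(z_\lambda-x_n)$, another use of (2.3) gives

$$\begin{aligned}\|z_\lambda-x_n\|^2&=\lambda\langle u-z_\lambda,j_n\rangle+\lambda\|z_\lambda-x_n\|^2+(1-\lambda)\langle Tz_\lambda-x_n,j_n\rangle\\&\le\lambda\langle u-z_\lambda,j_n\rangle+\|z_\lambda-x_n\|^2+o(1).\end{aligned}$$

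Therefore $\limsup_n\langle u-z_\lambda,J(x_n-z_\lambda)\rangle\le0$. As $\lambda\to0$, the expression under the upper limit tends to $\langle u-R_Tu,J(x_n-R_Tu)\rangle$, uniformly in $n$ by (G). □

Contractions are reduced to constant mappings by a device of Suzuki [16].

**Lemma 2.3.** *Let $\operatorname{Fix}T\ne\varnothing$, let $g:C\to C$ be a $k$-contraction, and let $y$ be the fixed point of $R_Tg$. The fixed point $x_\lambda$ of $\lambda g+(1-\lambda)T$ satisfies*

$$\|x_\lambda-y\|\le(1-k)^{-1}\|W^T_\lambda gy-R_Tgy\|\longrightarrow0\quad\text{as }\lambda\to0.$$

*Proof.* Since $x_\lambda=W^T_\lambda gx_\lambda$, we have $\|x_\lambda-y\|\le k\|x_\lambda-y\|+\|W_\lambda^Tgy-R_Tgy\|$. □

Put $R=R_P$. By (2.1), $S=\operatorname{Fix}(RQ)$. If $S\ne\varnothing$, then (1.3) has exactly one solution $x_\infty$, namely the fixed point of $R_{RQ}f$.

It is convenient to change parameters by setting

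$$\lambda=t+s-ts,\qquad\delta=s/\lambda,\qquad g_\delta=\delta f+(1-\delta)Q.$$

The mapping $g_\delta$ is a contraction with constant $1-(1-\alpha)\delta$, and $x_{t,s}$ is the fixed point $x(\lambda,\delta)$ of $\lambda g_\delta+(1-\lambda)P$. If $s\le t$, then

$$t\le\lambda\le2t,\qquad s/(2t)\le\delta\le s/t. \tag{2.4}$$

For $\delta\in(0,1]$, let $y_\delta$ be the fixed point of $Rg_\delta$. It is the only point of $\operatorname{Fix}P$ satisfying

$$\langle g_\delta y_\delta-y_\delta,J(x-y_\delta)\rangle\le0\quad\forall x\in\operatorname{Fix}P. \tag{2.5}$$

The Hilbert space counterpart of the following proposition is essentially in [5, 20].

**Proposition 2.4.** *As $\lambda\to0$, $x(\lambda,\delta)\to y_\delta$ uniformly for $\delta$ in compact subsets of $(0,1]$. If $S\neq\varnothing$, then $y_\delta\to x_\infty$ as $\delta\to0$.*

*Proof.* The contraction property gives

$$(1-\alpha)\delta'\|y_\delta-y_{\delta'}\|\le|\delta-\delta'|\,\|fy_\delta-Qy_\delta\|.$$

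So $\delta\mapsto y_\delta$ is continuous, and $\{g_\delta y_\delta:\delta_0\le\delta\le1\}$ is compact for each $\delta_0>0$. The first assertion now follows from Lemmas 2.1 and 2.3.

Let $z=x_\infty$, $y=y_\delta$ and $j=J(y-z)$. By (2.5), $\langle g_\delta y-y,j\rangle\ge0$. Since $Q$ is nonexpansive and $z\in S$, we have $\langle Qy-y,j\rangle\le\langle Qz-z,j\rangle\le0$. Hence $\langle fy-y,j\rangle\ge0$, which gives

$$(1-\alpha)\|y_\delta-x_\infty\|^2\le\langle fx_\infty-x_\infty,J(y_\delta-x_\infty)\rangle .$$

In particular $(y_\delta)$ is bounded, and $\|y_\delta-RQy_\delta\|\le\delta\|fy_\delta-Qy_\delta\|\to0$. Lemma 2.2, with $T=RQ$ and $u=fx_\infty$, completes the proof. □

### 2.2. Coupling with viscosity approximation

Call a sequence $(t_n,s_n)$ in $(0,1)^2$ *admissible* if $t_n\to0$ and $s_n/t_n\to0$. The next proposition takes the place of the analysis of weak cluster points.

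**Proposition 2.5.** *Assume (G). If $(t_n,s_n)$ is admissible and $x_n=x_{t_n,s_n}$ is bounded, then $S\ne\varnothing$ and*

$$\limsup_n\langle fx_\infty-x_\infty,J(x_n-x_\infty)\rangle\le0.$$

*Proof.* We have $x_n=W^P_{\lambda_n}g_{\delta_n}x_n$, where $\lambda_n,\delta_n\to0$. For every $x\in C$,

$$\|x_n-RQx\|\le\|x_n-x\|+\delta_n\|fx_n-Qx_n\|+\|W^P_{\lambda_n}Qx-RQx\|.$$

The last two terms tend to zero. Thus (2.3) holds for $T=RQ$, and Lemma 2.2 applies with $u=fx_\infty$. □

We can now state the first main result. All limits are in norm, and $\operatorname{dist}(x,\varnothing)=\infty$.

**Theorem 2.6.** *Assume (G) and $S\neq\varnothing$.*

(i) *There is a positive function $\theta(t)=o(t)$, depending on $P,Q,f$, such that $x_{t_n,s_n}\to x_\infty$ for every admissible sequence with $s_n\ge\theta(t_n)$.*

(ii) *Let $(t_n,s_n)$ be admissible. For $z\in S$, consider the condition*

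$$\text{there are }z_n\in C\text{ with }z_n\to z\text{ and }\|z_n-P_{t_n}z_n\|=o(s_n). \tag{2.6}$$

*If it holds for $z=x_\infty$, then $x_{t_n,s_n}\to x_\infty$. Moreover, $x_{t_n,s_n}$ converges to the corresponding viscosity solution for every contraction $f$ if and only if (2.6) holds for every $z\in S$.*

(iii) *The following assertions are equivalent:*

- (a) $\operatorname{dist}(x_\infty,\operatorname{Fix}P_t)\to0$ *as* $t\to0$;
- (b) $x_{t_n,s_n}\to x_\infty$ *for every admissible sequence;*
- (c) $x_t=\lim_{s\to0}x_{t,s}$ *exists for all small $t$, and $x_t\to x_\infty$ as $t\to0$.*

*Proof.* (i) By Proposition 2.4 and (2.4), there are numbers $\tau_k$ strictly decreasing to $0$ such that $\|x_{t,s}-y_\delta\|\le1/k$ whenever $t\le\tau_k$ and $t/k\le s\le t$. Set $\theta(t)=t/k$ on $(\tau_{k+1},\tau_k]$, and $\theta(t)=t$ for $t>\tau_1$. Along the sequences in question, $x_{t_n,s_n}-y_{\delta_n}\to0$ and $y_{\delta_n}\to x_\infty$.

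(ii) Let $(z_n)$ satisfy (2.6) for $z=x_\infty$. Put $x_n=x_{t_n,s_n}$, $e_n=\|x_n-z_n\|$ and $\varepsilon_n=\|z_n-P_{t_n}z_n\|/s_n$. Apply $J(x_n-z_n)$ to

$$x_n-z_n=s_n(fx_n-z_n)+(1-s_n)(P_{t_n}x_n-z_n),$$

and use $\|P_{t_n}x_n-z_n\|\le e_n+s_n\varepsilon_n$. After division by $s_n$, we obtain

$$(1-\alpha)e_n^2\le\langle fz_n-z_n,J(x_n-z_n)\rangle+\varepsilon_ne_n.$$

So $(x_n)$ is bounded. By (G), the right-hand side equals $\langle fx_\infty-x_\infty,J(x_n-x_\infty)\rangle+o(1)$. Proposition 2.5 gives $e_n\to0$.

Conversely, suppose that convergence holds for every $f$. Given $z\in S$, take $f\equiv z$, for which $x_\infty=z$. Then $x_n\to z$ and $x_n-P_{t_n}x_n=s_n(z-P_{t_n}x_n)=o(s_n)$. Hence $z_n=x_n$ satisfies (2.6).

(iii) If (a) holds, we may take $z_n\in\operatorname{Fix}P_{t_n}$ in (2.6) for large $n$. This gives (b).

Assume (b). There is $\varepsilon>0$ such that $\|x_{t,s}-x_\infty\|\le1$ for $t\le\varepsilon$ and $s\le\varepsilon t$, since otherwise some admissible sequence would violate (b). For fixed $t\le\varepsilon$, the net is therefore bounded as $s\to0$, and $x_{t,s}-P_tx_{t,s}\to0$. Lemma 2.2 shows that $\operatorname{Fix}P_t\ne\varnothing$, and Lemma 2.3 shows that $x_t$ exists. Given $t_n\to0$, choose $s_n\le t_n/n$ with $\|x_{t_n,s_n}-x_{t_n}\|\le1/n$. Then (b) gives $x_{t_n}\to x_\infty$, which proves (c).

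Finally, (c) implies (a) because $x_t\in\operatorname{Fix}P_t$. □

The implication from (a) to (c) contains the iterated limit theorems of [12, 19], with no boundedness assumption. Part (i) gives the diagonal statement of [12] in any dimension and without (1.4).

Smoothness cannot be omitted, even for compact $C$. Oscillating discounted approximations are known in the sup-norm setting [22], and the following elementary example works in any nonsmooth space.

**Example 2.7** (nonsmooth norms). Let $\phi_0\ne\phi_1$ be norm-one functionals taking the value $1$ at a unit vector $v$. Choose $w$ with $\phi_0(w)=0$ and $\phi_1(w)=1$. On $C=\operatorname{conv}\{0,v,w\}$, put

$$P(av+bw)=Q(av+bw)=(a+g(b))v,\qquad g(b)=\tfrac b4(2+\sin\log b),\quad g(0)=0.$$

Since $0\le g'\le1$, the mapping $P$ sends $C$ into $C$. For the same reason, $Px-Px'=\phi(x-x')v$, where $\phi$ is a convex combination of $\phi_0$ and $\phi_1$ depending on $x,x'$. So $P$ is nonexpansive, and $\operatorname{Fix}P_t=\operatorname{Fix}P=[0,v]$ for all $t$. With $f\equiv w$, however,

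$$x_{t,s}=\tfrac{1-s}4(2+\sin\log s)\,v+sw,$$

which has no limit as $s\to0$.

### 2.3. Error bounds and the modulus of smoothness

From now on $\dim X\ge2$. We look for an explicit lower boundary of the region of convergence.

Let $\mu:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\mu(0)=0$ and $\mu(1)=1$. We consider error bounds

$$\operatorname{dist}(x,\operatorname{Fix}P)\le\kappa\,\mu(\|x-Px\|). \tag{2.7}$$

The Hölder case is $\mu(r)=r^\gamma$ with $0<\gamma\le1$. Concavity gives $\mu(kr)\le k\mu(r)$ for $k\ge1$, the reverse inequality for $k\le1$, and $\mu(r)\ge r$ on $[0,1]$. The relevant quantity is

$$\Delta(t,s)=\frac{\mu(t)}{\rho^{-1}\big(s\mu(t)/t\big)}.$$

The inequality $\Delta(t,s)\le1/L$ means that $\rho(L\mu(t))\le s\mu(t)/t$. For fixed $L\ge1$ and small $r$, we have $L\rho(r)\le\rho(Lr)\le c_L\rho(r)$ for some constant $c_L$. Consequently, when $t_n\to0$,

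$$\Delta(t_n,s_n)\to0\iff t_n\,\frac{\rho(\mu(t_n))}{\mu(t_n)}=o(s_n). \tag{2.8}$$

The upper estimate rests on a geometric inequality.

**Lemma 2.8.** *Let $K\subset X$, $y\in K$ and $u\in X$ satisfy $\langle u,J(z-y)\rangle\le0$ for all $z\in K$. Suppose that $\varepsilon\|x-y\|^2\le\langle u,J(x-y)\rangle$ for some $x\in X$ and $\varepsilon>0$. Then*

$$\|x-y\|\le\frac{\operatorname{dist}(x,K)+r\|u\|}{\rho^{-1}(\varepsilon r/2)}\qquad\forall r>0.$$

*Proof.* Put $\xi=x-y$ and $e=\|\xi\|$. We may assume $e>0$ and set $j=J\xi/e$. For every $k\in X$, we have $\|\xi+k\|\ge e+\langle k,j\rangle$. The definition of $\rho$ then gives

$$\|\xi-k\|\le e-\langle k,j\rangle+2e\rho(\|k\|/e).$$

Let $z\in K$ and $\zeta=x-z$. The hypothesis on $u$ implies $\|z-y\|\le\|z-y-ru\|$. Since $z-y=\xi-\zeta$, it follows that

$$e-\langle\zeta,j\rangle\le\|\xi-\zeta\|\le\|\xi-\zeta-ru\|\le e-\langle\zeta+ru,j\rangle+2e\rho\Big(\frac{\|\zeta\|+r\|u\|}e\Big).$$

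Hence $r\varepsilon e\le r\langle u,j\rangle\le2e\rho\big((\|\zeta\|+r\|u\|)/e\big)$. Invert $\rho$ and take the infimum over $z$. □

The lower estimate comes from a family of planar problems.

**Example 2.9** (drift along a segment of solutions). Let $v,w$ be unit vectors with $\langle w,Jv\rangle=0$, and put

$$\sigma_{v,w}(r)=\sigma(r)=\|v+rw\|-1.$$

This function is convex and nondecreasing on $[0,\infty)$, with $\sigma(0)=0$. For $x=av+bw$, we have $a=\langle x,Jv\rangle$, so $|a|\le\|x\|$ and $|b|\le2\|x\|$.

Let $C=\{av+bw:0\le a,b\le1\}$. This set is compact, satisfies (G) and has diameter at most $2$. For $r\in[0,1]$, define $T_r:C\to C$ by

$$T_rx=\begin{cases}x,&b\le r,\\ rw+\min\{1,\|x-rw\|\}\,v,&b\ge r.\end{cases}$$

Both formulas are nonexpansive, and they agree when $b=r$. Splitting a segment where it meets this line shows that $T_r$ is nonexpansive.

Let $\nu$ be a probability measure on $[0,1]$ such that $h(b)=\int(b-r)_+\,d\nu(r)$ is positive for $b>0$. Set

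$$P=\int T_r\,d\nu(r),\qquad Qx=\langle x,Jv\rangle v+w,\qquad f\equiv0.$$

The mappings $P$ and $Q$ are nonexpansive self-mappings of $C$. Explicitly,

$$Px=(a+D(a,b))v+(b-h(b))w,\qquad D(a,b)=\int\big(\min\{1,\|av+(b-r)_+w\|\}-a\big)\,d\nu(r),$$

and the last integrand is nonnegative. Thus $\operatorname{Fix}P=[0,v]$, and

$$\operatorname{dist}(x,\operatorname{Fix}P)\le b,\qquad h(b)\le2\|x-Px\|. \tag{2.9}$$

For $x,z\in[0,v]$, we have $Qz-z=w$, and $J(x-z)$ is a multiple of $Jv$. Therefore $S=[0,v]$, and $y_\delta=x_\infty=0$ for all $\delta$.

**Lemma 2.10.** *In Example 2.9, let $0<s\le t\le1/4$, and let $\beta\in(0,1/8]$ satisfy $h(2\beta)\le t/4$. Then $x_{t,s}\neq0$, and*

$$\|x_{t,s}\|\ge\tfrac12\qquad\text{or}\qquad\nu([0,\beta])\;\sigma\big(\beta/\|x_{t,s}\|\big)\le2s.$$

*Proof.* For $x_{t,s}=av+bw$, equation (1.2) reads

$$\lambda b+(1-\lambda)h(b)=(1-s)t,\qquad sa=(1-\lambda)D(a,b).$$

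If $b<2\beta$, the left-hand side of the first equation is less than $t/2+t/4\le(1-s)t$. Hence $b\ge2\beta$.

Suppose that $\|x_{t,s}\|<1/2$, so that $a<1/2$ and $\|av+\beta w\|<1$. For $r\le\beta$, the integrand defining $D(a,b)$ is then at least $\|av+\beta w\|-a$. Since $1-\lambda\ge1/2$, we get

$$2sa\ge\nu([0,\beta])\big(\|av+\beta w\|-a\big).$$

As $h(\beta)>0$, we have $\nu([0,\beta])>0$, and therefore $a>0$. Divide by $a$ and use $a\le\|x_{t,s}\|$. □

The functions $\sigma_{v,w}$ recover the modulus of smoothness. Comparisons of this kind go back to Figiel [7].

**Lemma 2.11.** *Let $\tilde\rho=\sup\sigma_{v,w}$, the supremum being over unit vectors with $\langle w,Jv\rangle=0$. Then $\rho(r)\le\tilde\rho(8r)$ for all $r>0$.*

*Proof.* For $r\ge1/2$, we have $\tilde\rho(8r)\ge8r-2\ge r\ge\rho(r)$.

Let $\|v\|=1$ and $\|k\|=r<1/2$. Put $c=\langle k,Jv\rangle$ and $k'=k-cv$. Then $|c|<1/2$, $\|k'\|\le2r$ and $\langle k',Jv\rangle=0$. Hence

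$$\|v\pm k\|=(1\pm c)\Big\|v\pm\frac{k'}{1\pm c}\Big\|\le(1\pm c)\big(1+\tilde\rho(4r)\big).$$

Averaging the two inequalities gives $\rho(r)\le\tilde\rho(4r)$. □

To express the sharpness of the estimate, let $E(t,s)$ be the supremum of $\|x_{t,s}-y_\delta\|$ over all problems in $X$ such that:

- $C$ satisfies (G) and has diameter at most $2$;
- $\alpha\le1/2$;
- (2.7) holds on $C$ with $\kappa=4$.

Here is the second main result.

**Theorem 2.12.** *Let $X$ be smooth, with $\dim X\ge2$.*

(i) *Assume (G), $S\neq\varnothing$, and (2.7) for all $x\in C$ near $x_\infty$. There are $c,\varepsilon>0$ such that*

$$\|x_{t,s}-y_\delta\|\le c\,\Delta(t,s)\qquad\text{whenever }s\le\varepsilon t\text{ and }\Delta(t,s)\le\varepsilon.$$

*In particular, $x_{t_n,s_n}\to x_\infty$ for every admissible sequence satisfying*

$$t_n\,\rho(\mu(t_n))/\mu(t_n)=o(s_n). \tag{2.10}$$

(ii) *For $0<s\le t\le1/4$,*

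$$\tfrac1{256}\min\{1,\Delta(t,s)\}\le E(t,s)\le32\min\{1,\Delta(t,s)\}.$$

*The lower bound is attained by a planar problem in which $y_\delta=x_\infty$ for all $\delta$.*

(iii) *Along an admissible sequence, $E(t_n,s_n)\to0$ if and only if (2.10) holds. Such a sequence exists if and only if $X$ is uniformly smooth.*

*Proof.* We first derive an estimate used in both upper bounds. Fix $s\le t$, with associated parameters $\lambda,\delta$, and let $0<\lambda'\le\lambda$. Put $x=x(\lambda',\delta)$, $y=y_\delta$ and $u=g_\delta y-y$. Applying $J(x-y)$ to

$$x-y=\lambda'(g_\delta x-y)+(1-\lambda')(Px-Py)$$

gives $\|x-y\|^2\le\langle g_\delta x-y,J(x-y)\rangle$. Hence

$$(1-\alpha)\delta\|x-y\|^2\le\langle u,J(x-y)\rangle .$$

Suppose that (2.7) holds at $x$, and that $\|g_\delta x-Px\|\le M$ and $\|u\|\le M$ for some $M\ge1$. Then $\|x-Px\|\le\lambda'M\le2Mt$, so $\operatorname{dist}(x,\operatorname{Fix}P)\le2\kappa M\mu(t)$.

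By (2.5), Lemma 2.8 applies with $K=\operatorname{Fix}P$. Choose $r=4\mu(t)/(1-\alpha)$. By (2.4), $(1-\alpha)\delta r/2\ge s\mu(t)/t$. We conclude that

$$\|x(\lambda',\delta)-y_\delta\|\le c\,\Delta(t,s),\qquad c=M\Big(2\kappa+\frac4{1-\alpha}\Big). \tag{2.11}$$

(i) Choose $\eta>0$ such that (2.7) holds on $U=\{x\in C:\|x-x_\infty\|\le2\eta\}$. Let $M\ge1$ bound the diameter of $U\cup P(U)\cup Q(U)\cup f(U)$, and let $c$ be as in (2.11). By Proposition 2.4, we can choose $\varepsilon\le1$ such that $c\varepsilon<\eta$ and $\|y_\delta-x_\infty\|\le\eta$ for $\delta\le\varepsilon$.

Let $s\le\varepsilon t$ and $\Delta(t,s)\le\varepsilon$, and put $e(\lambda')=\|x(\lambda',\delta)-y_\delta\|$ for $0<\lambda'\le\lambda$. This function is continuous, by the continuous dependence of fixed points of contractions on a parameter. It tends to $0$ as $\lambda'\to0$.

If $e(\lambda')\le\eta$, then both $x(\lambda',\delta)$ and $y_\delta$ lie in $U$, so (2.11) gives $e(\lambda')\le c\Delta(t,s)<\eta$. Thus $e$ never takes the value $\eta$. It follows that $e(\lambda)<\eta$, and hence $e(\lambda)\le c\Delta(t,s)$. The convergence statement follows from (2.8) and Proposition 2.4.

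(ii) For the upper bound, use (2.11) with $M=2$, $\kappa=4$ and $\alpha\le1/2$, together with $E\le2$.

For the lower bound, put $r_0=\rho^{-1}(s\mu(t)/t)$. By Lemma 2.11, we can choose $v,w$ with $\sigma(8r_0)>s\mu(t)/(2t)$. By convexity,

$$\sigma(32r_0)>2s\mu(t)/t. \tag{2.12}$$

In Example 2.9, let $\nu$ have mass $t/\mu(t)$ at $0$ and the remaining mass at $\mu(t)$. Then

$$h(b)=\begin{cases}tb/\mu(t),&b\le\mu(t),\\ t+b-\mu(t),&b\ge\mu(t).\end{cases}$$

In the first case, $\mu(h(b))\ge b$. In the second, $\mu(h(b))\ge\max\{\mu(t),b-\mu(t)\}\ge b/2$. By (2.9), the error bound (2.7) holds with $\kappa=4$. So this problem belongs to the class defining $E$.

Take $\beta=\mu(t)/8$. Then $h(2\beta)=t/4$ and $\nu([0,\beta])\ge t/\mu(t)$. By Lemma 2.10, either $\|x_{t,s}\|\ge1/2$ or

$$\sigma\Big(\frac{\mu(t)}{8\|x_{t,s}\|}\Big)\le\frac{2s\mu(t)}t .$$

In the latter case, (2.12) gives $\mu(t)/(8\|x_{t,s}\|)<32r_0$, that is, $\|x_{t,s}\|>\Delta(t,s)/256$. Since $y_\delta=x_\infty=0$, the lower bound follows.

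(iii) The first assertion follows from (ii) and (2.8). If an admissible sequence satisfies (2.10), then $\rho(\mu(t_n))/\mu(t_n)\to0$. Since $\rho(r)/r$ is nondecreasing and $\mu(t_n)\to0$, the space is uniformly smooth. Conversely, in a uniformly smooth space we may take small $t_n\to0$ and $s_n=t_n\big(\rho(\mu(t_n))/\mu(t_n)\big)^{1/2}$. □

The problem used for the lower bound depends on $(t,s)$. For Hölder error bounds in the classical spaces, one problem serves at all scales. This gives an exact criterion for convergence with no uniformity requirement.

**Corollary 2.13.** *Let $\dim X\ge2$ and $\rho(r)\le kr^q$ for all $r\geq 0$. Assume either that $q=2$, or that $1<q<2$ and $X$ contains $\ell_q^2$ isometrically. This covers Hilbert spaces with $q=2$, and $L^p$, $1<p<\infty$, with $q=\min\{p,2\}$. For $0<\gamma\le1$ and $(t_n,s_n)\to(0,0)$, the following assertions are equivalent:*

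- (a) *$x_{t_n,s_n}\to x_\infty$ for all $C,P,Q,f$ such that $S\ne\varnothing$ and, for some $\kappa$, $\operatorname{dist}(x,\operatorname{Fix}P)\le\kappa\|x-Px\|^\gamma$ near $x_\infty$;*
- (b) *$s_n=o(t_n)$ and $t_n^{1+\gamma(q-1)}=o(s_n)$.*

*Under these conditions, each problem in* (a) *satisfies*

$$\|x_{t_n,s_n}-y_{\delta_n}\|=O\Big(\big(t_n^{1+\gamma(q-1)}/s_n\big)^{1/q}\Big).$$

*Proof.* The space is uniformly smooth, so (G) holds. With $\mu(r)=r^\gamma$, we have $\Delta(t,s)^q\le k\,t^{1+\gamma(q-1)}/s$. Theorem 2.12(i) and Proposition 2.4 show that (b) implies (a) and the stated estimate.

Assume (a). First take a unit vector $v$, and let $C=[0,v]$, $P=I$, $Q\equiv0$ and $f\equiv v$. Then $x_\infty=0$ and $x_{t,s}=\delta v$. Since $\delta\ge s/(s+t)$, we obtain $s_n=o(t_n)$.

Next we choose $v,w$ as in Example 2.9 such that $\sigma(r)\ge k'r^q$ on $[0,1]$ for some $k'>0$. If $q<2$, take the standard basis of $\ell_q^2$. If $q=2$, fix a plane in $X$ and a Euclidean norm $|\cdot|\le\|\cdot\|$ on it, scaled so that $|v|=\|v\|=1$ for some $v$. Let $w$ be Euclidean-orthogonal to $v$, with $\|w\|=1$. Then $\|v+rw\|\ge(1+r^2|w|^2)^{1/2}$ for all real $r$. In both cases $r\mapsto\|v+rw\|$ is minimal at $0$, so $\langle w,Jv\rangle=0$.

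Put $m=1/\gamma$ and define $\nu$ by $\nu([0,b])=b^{m-1}$; for $m=1$, this is the unit mass at $0$. Then $h(b)=b^m/m$, and (2.9) gives the Hölder error bound with $\kappa=(2m)^\gamma$. By (a), $x_{t_n,s_n}\to0$.

For large $n$, Lemma 2.10 applies with $\beta_n=t_n^\gamma/8$. Given $L\ge1$, we eventually have $\|x_{t_n,s_n}\|<1/(2L)$ and $L\beta_n\le1$. Therefore

$$2s_n\ge\beta_n^{m-1}\sigma(L\beta_n)\ge k'L^q\,8^{-(m-1+q)}\,t_n^{1+\gamma(q-1)}.$$

Since $L$ is arbitrary, (b) follows. □

**Remark 2.14.** These results apply when (1.4) fails. Take Example 2.9 in the Euclidean plane, with $\nu$ the unit mass at $0$. Then $\operatorname{Fix}P_t=\{v+tw\}$, so the iterated limit considered in [12] equals $v$, whereas $x_\infty=0$. Corollary 2.13 nevertheless gives $x_{t,s}\to x_\infty$ when $t^2\ll s\ll t$.

**Remark 2.15.** The threshold is also exact for the iteration

$$u_{n+1}=s_nf(u_n)+(1-s_n)P_{t_n}u_n .$$

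Suppose that $x_n=x_{t_n,s_n}$ is bounded, that $\sum s_n=\infty$, and that $|t_{n+1}-t_n|+|s_{n+1}-s_n|=o(s_n^2)$. Comparing the fixed points of two successive contractions gives $\|x_{n+1}-x_n\|=o(s_n)$. Hence

$$\|u_{n+1}-x_{n+1}\|\le(1-(1-\alpha)s_n)\|u_n-x_n\|+o(s_n),$$

and so $u_n-x_n\to0$.

For instance, let $t_n=n^{-a}$ and $s_n=n^{-b}$, with $0<a<b<(1+a)/2$. The problems used to prove necessity have bounded domains. Thus, in the spaces of Corollary 2.13, the iteration converges to $x_\infty$ for all the problems considered there if and only if $b<a(1+\gamma(q-1))$.

**Conclusion.** For solvable problems satisfying (G), the net (1.2) reaches the viscosity solution in norm when $s/t$ tends to zero slowly enough. The one-point form of (1.4) says exactly that no restriction on this speed is needed. Under an error bound for $P$, the worst-case restriction is determined by that bound and by the modulus of smoothness, and uniform control is possible precisely in uniformly smooth spaces. We leave open the exact criterion for convergence of every individual problem in a general uniformly smooth space, beyond the cases of Corollary 2.13.
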